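# Layered Erasure One-Sided Interference Channels with Fading Memory: Undecidability Beyond the Ergodic Very Strong Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-user layered erasure one-sided interference channel is studied under ergodic fading that has memory and is known only at the receivers. Aggarwal, Sankar, Calderbank and Poor showed that the interference-free sum rate is achievable when the fading statistics are *ergodic very strong*. The reach of this result is determined for one layer, periodic fading with a uniform unknown phase, and any fixed rational statistics under which collisions occur. The interference-free sum rate is i) always achievable up to the ergodic very strong threshold, ii) never achievable above a second threshold, and iii) achievable at the second threshold exactly when a subgroup condition holds. Strictly between the thresholds, iv) no algorithm can decide from the fading pattern whether it is achievable. In that range, the corresponding degrees-of-freedom question is also undecidable for on-off fading driven by an irreducible aperiodic finite Markov chain, in both the erasure channel and the single-antenna Gaussian channel.

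## I. Introduction

Exact capacity results are scarce for fading interference channels (IFCs) whose transmitters have no channel state information. Several of them concern the layered erasure model of Tse, Yates and Li [2], in which fading removes a random number of least significant bits. Aggarwal, Sankar, Calderbank and Poor [1] introduced the one-sided IFC of this kind. They bounded its sum capacity and listed sub-classes on which the bound is met. In their *ergodic very strong* sub-class, the interfered receiver hears on average at least as many clean bits of the interferer as the intended receiver does, and interference costs nothing. Their arguments use only the long-run frequencies of the states, so they apply to any ergodic fading. They proposed extending the results to general layered channels and to Gaussian channels.

For mutually independent links that fade independently over time, Zhu and Guo [3] found the capacity region of the erasure channel, and that of the Gaussian channel to within 12.772 bits. Memory is not covered by their result. It is known from blind interference alignment [4] that transmitters can exploit temporal structure without knowing the states.

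Recently, several capacity problems have been shown to be algorithmically unsolvable. These include problems for channels whose state is driven by the input [5], network coding [6], and Gaussian IFCs with many users [7]. As reported in [7, Sec. 1], Peng ruled out uniform approximation of the sum capacity of general discrete memoryless one-sided IFCs. Such reductions write the hard instance into the transition law, the gains or the network. They do not address the one-layer channel of [1], which is a single XOR with on-off links.

In this paper, we show that for this channel undecidability begins exactly where the ergodic very strong condition ends. Let $a$ and $c$ be the probabilities that the interferer's direct link and cross link are on. Let $b<c$ be the probability that the cross link is on and the other user's direct link is off. The condition of [1] is $a\le b$.

For every choice of rational statistics with $b<a<b/c$, we prove that no algorithm decides which periodic fading patterns with those statistics permit the interference-free sum rate. For all other statistics we give an explicit answer. In particular, no decidable criterion completes the list of tight cases in [1]. In the same range of statistics, we prove that the degrees-of-freedom version is undecidable for aperiodic Markov fading, including for the Gaussian channel.

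We reduce from Yashfe's theorem that almost entropic matroids cannot be recognized [8], which builds on [9]. Encoding matroids and entropy functions in coding problems is a known method [10], [11]. The difficulty here is that the transmitter does not know the phase, so each symbol must be able to play every role in the matroid. The statistics are also prescribed in advance. Our main construction realizes any almost entropic matroid as a minor at every shift of a single signal. It is a nonlinear counterpart of the theorem of Yardi and Pellikaan that every linear code is a shortened and punctured cyclic code [12]. It also uses polynomial secret sharing [13].

Section II fixes the model, and Section III constructs the signal. Section IV gives the outer bounds and determines when they are optimal. Section V lists what remains open.

## II. Channel Model and Preliminaries

The inputs at time $t$ lie in $\mathbb F_2^q$, the gains lie in $\{0,1\}$, and
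$$Y_1[t]=G_{11}[t]X_1[t],\qquad Y_2[t]=G_{21}[t]X_1[t]\oplus G_{22}[t]X_2[t].$$
This is the channel of [1] with $N_{jk}=qG_{jk}$. For $q=1$ it is the general channel of that model. The Gaussian version has real inputs of average power at most $P$, real addition, and unit-variance noise at each receiver.

The fading is stationary and independent of the inputs. Each receiver knows its incoming gains, and the transmitters know only the law of the fading process. Encoders are deterministic. The error probability, averaged over messages and fading, must vanish. We write $\Sigma_q$ and $\Sigma(P)$ for the erasure and Gaussian sum capacities. Logarithms have base 2, and intervals are intervals of integers.

The *statistics* are the single-letter laws at the two receivers, given by
$$a=\Pr[G_{11}=1],\quad b=\Pr[G_{21}=1,G_{22}=0],\quad c=\Pr[G_{21}=1],\quad d=\Pr[G_{22}=1].\tag{1}$$
We assume $c>b$ throughout, since otherwise the signals never collide.

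**Definition 1.** A *pattern* is a word of $m$ gain triples indexed by an interval. Let $A,B,C,D$ be the sets of indices at which the four events in (1) occur, so that $B=C\setminus D$.

- *Periodic fading* repeats the pattern, with a uniformly random phase.
- *Jittered fading* is defined when $m\ge 2$ and the last index lies outside $A\cup C$. It is the stationary process that repeats the pattern with the last letter written zero, one or two times. These choices are equally likely and independent across repetitions.

Both processes are ergodic and have statistics $(|A|,|B|,|C|,|D|)/m$. Jittered fading is a function of the position within the current repetition, which is an irreducible aperiodic Markov chain on $m+1$ states.

For a set $S$ of times we write $X_S=(X_t)_{t\in S}$.

**Lemma 1.** Fix the gains over $n$ uses, and let $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ be the sets of times at which the events in (1) occur. Let $X=X_1$ and $X_2$ be independent and finitely valued. In the erasure channel,
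$$I(X;Y_1)=H(X_{\mathsf A}),\qquad I(X_2;Y_2)\le q|\mathsf D|-H(X_{\mathsf C}\mid X_{\mathsf B}),\tag{2}$$
with equality when $X_2$ is uniform.

In the Gaussian channel, put $\hat X=\lfloor X\rfloor$ and $P_t=\mathbb E[X_1[t]^2+X_2[t]^2]$. Then $H(\hat X_t)\le\frac12\log(1+P_t)+O(1)$, and
$$I(X;Y_1)=H(\hat X_{\mathsf A})+O(n),\qquad I(X_2;Y_2)\le\sum_{t\in\mathsf D}\tfrac12\log(1+P_t)-H(\hat X_{\mathsf C}\mid\hat X_{\mathsf B})+O(n).$$
If $X_2$ is uniform on $[0,2^q)^n$, then also $I(X_2;Y_2)\ge q|\mathsf D|-H(\hat X_{\mathsf C}\mid\hat X_{\mathsf B})-O(n)$. All implied constants are absolute.

*Proof.* In the erasure channel, $H(Y_2\mid X_2)=H(X_{\mathsf C})$ and $H(Y_2)\le H(X_{\mathsf B})+q|\mathsf D|$, with equality for uniform $X_2$. This gives (2).

For the Gaussian channel, let $h_{\rm d}$ denote differential entropy and $\xi$ the noise. For any $S$,
$$h_{\rm d}(X_S+\xi_S)=H(\hat X_S)-H(\hat X_S\mid X_S+\xi_S)+h_{\rm d}(X_S+\xi_S\mid\hat X_S).$$
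The last term lies between $\frac{|S|}2\log2\pi e$ and $\frac{|S|}2\log4\pi e$. The middle entropy is $O(|S|)$, because the integers $\lfloor X_t+\xi_t\rfloor-\hat X_t$ have bounded second moments. Hence $h_{\rm d}(X_S+\xi_S)=H(\hat X_S)+O(|S|)$.

Apply this with $S=\{t\},\mathsf A,\mathsf B,\mathsf C$. For the upper bounds, use the Gaussian maximum entropy bound on $X_t+\xi_t$ and on each output in $\mathsf D$. For the lower bound, condition the outputs in $\mathsf D$ on $X$ and apply the same estimate to $X_2$. ∎

A set function on a finite set is *almost entropic* if it is a limit of functions $S\mapsto H(\zeta_S)$ of finitely valued random variables. These functions are monotone and submodular, and they form a closed convex cone [14]. A conditional entropy function is an average of entropy functions. Therefore the class is closed under *contraction*, which replaces $h(S)$ by $h(S\cup\Omega)-h(\Omega)$.

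We use the following result.

**Yashfe's theorem** ([8], Theorem 1 in its matroid form). *No algorithm decides whether the rank function of a given finite matroid is almost entropic.*

From now on, $M$ is a matroid on $E=\{1,\dots,\nu\}$ with rank function $\operatorname{rk}$, closure operator $\operatorname{cl}$, and rank $r\ge1$. We identify $\mathbb F_2^q$ with the field $\mathbb F$ of order $2^q$.

**Lemma 2.** If $M$ is almost entropic, then for every $\varepsilon>0$ and all large $q$ there are maps $\varphi_e:\mathbb F^r\to\mathbb F$ such that, for uniform $Z\in\mathbb F^r$,
$$|H(\varphi_S(Z))-q\operatorname{rk}(S)|\le\varepsilon q\qquad\text{for all }S\subseteq E.\tag{3}$$

*Proof.* Choose $(\zeta_e)$ with $|H(\zeta_S)-\operatorname{rk}(S)|\le\delta$ for all $S$, and take $n=\lfloor q/(1+2\delta)\rfloor$ independent copies. Since $H(\zeta_e)\le1+\delta$, each $\zeta_e^n$ can be compressed to $q$ bits with vanishing error. By Fano's inequality, this changes each joint entropy by $o(q)$.

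Also $H(\zeta_E)\le r+\delta$, whereas $rq/n\ge r+2\delta$. Rounding the probabilities of typical sequences to multiples of $2^{-rq}$ therefore simulates $\zeta_E^n$ from $Z$, with vanishing error in total variation. Compose this simulation with the compressors. The alphabets have size $2^{O(q)}$, so the resulting entropies are $nH(\zeta_S)+o(q)$. Taking $\delta$ small gives (3). ∎

## III. Shift-Invariant Signaling: Embedding a Matroid

Fix maps satisfying (3). We construct a random signal $(X_t)_{t\in\mathbb Z}$ and times $t_e$, $e\in E$, with the following property. At every shift, once certain other symbols are known, the symbols at the times $t_e$ are equivalent to the variables $\varphi_e(Z)$.

We first use a nonlinear convolutional code. Put $L=(\nu+1)r$ and $\Delta=2L+1$. For independent uniform $Z_u\in\mathbb F$, $u\in\mathbb Z$, define
$$W_u=\sum_{e=1}^{\nu}\varphi_e(Z_{u+er+1},\dots,Z_{u+er+r})+Z_{u+\Delta}+Z_{u+2\Delta}.\tag{4}$$
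The sum over $e$ involves only indices in $(u,u+L]$. Let $O=[1,r]$, $J=\{-er:e\in E\}$, and
$$U=\big([-L,L]-\Delta\big)\cup\big([-L,L]\setminus(O\cup J)\big)\cup(J+\Delta)\cup(J+2\Delta).$$
The intervals $[-L,L]+i\Delta$ partition $\mathbb Z$. In particular, $U$, $O$ and $J$ are disjoint.

**Lemma 3.** The variables $Z_O,Z_U,W_U$ are jointly uniform. For each $e\in E$, both $Z_{-er}$ and $W_{-er}-\varphi_e(Z_O)$ are functions of $(Z_U,W_U)$.

*Proof.* For $y\in J$ we have $y-\Delta\in U$, and (4) gives
$$W_{y-\Delta}=Z_y+\text{a function of }Z_U.\tag{5}$$
Thus $(Z_U,W_U)$ determines $Z_J$. In $W_{-er}$, the $e$th summand is $\varphi_e(Z_O)$. The other summands use indices in $[-L,L]\setminus O\subseteq U\cup J$, and the two linear terms use indices in $U$. This proves the second assertion.

By (5), $(Z_O,Z_U,W_{J-\Delta})$ is a bijective image of $Z_{O\cup U\cup J}$. Reveal the remaining $W_u$, $u\in U\setminus(J-\Delta)$, in increasing order of $u$. For each such $u$, the index $u+2\Delta$ either exceeds $2\Delta+L$ or has the form $v+\Delta$ or $v+2\Delta$ with $v\in[-L,L]\setminus J$. So it lies outside $O\cup U\cup J$. It also exceeds every other index used by $W_u$ or by an earlier one of these variables. Hence $Z_{u+2\Delta}$ makes $W_u$ uniform given everything revealed so far. ∎

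Next we spread each pair $(Z,W)$ over a *frame* of $p$ consecutive times. Fix distinct primes $p_1,p_2$ and an integer $2\le k\le p_2$, and put $p=p_1p_2$. A time $t$ has *row* $t\bmod p_1$ and *column* $t\bmod p_2$. Each row-column pair occurs once per frame, and we identify these pairs with residues modulo $p$.

Assume $2^q>p_2$, and fix distinct nonzero $x_0,\dots,x_{p_2-1}\in\mathbb F$. To encode $(Z,W)$, draw polynomials $f_0,\dots,f_{p_1-1}$ of degree less than $k$, uniformly subject to
$$\sum_i f_i(x)\equiv Z+Wx\pmod{x^2}.$$
Send $f_i(x_j)$ in row $i$, column $j$.

Let $\beta\in[1,p)$ be the residue $(0,1)$, and let
$$Q=\{(i,j):0\le j<k\}\setminus\{(0,0),(0,1)\}.$$

**Lemma 4.** For every residue $s$, the following hold within a frame.

1. The symbols at $Q+s$ are uniform and independent of $(Z,W)$.
2. Given those symbols, the two symbols at $s$ and $\beta+s$ are an invertible affine function of $(Z,W)$.
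3. The symbol at $s$ equals $\lambda W+\mu Z$ plus a linear function of the symbols at $Q+s$, where $\lambda\ne0$.

*Proof.* The set $Q+s$ has $k$ positions in every row except one, where it has $k-2$. The residues $s$ and $\beta+s$ are two further positions in that row.

Consider the linear map from the $p_1k$ coefficients to $Z$, $W$ and the symbols at $Q+s$. If these all vanish, then every polynomial outside the exceptional row is zero. The remaining polynomial is divisible by $x^2$ and has $k-2$ nonzero roots, so it is zero too. The map is therefore bijective, which proves 1. Evaluation on $(Q\cup\{0,\beta\})+s$ is also bijective, which proves 2.

Finally, suppose that $Z$ and the symbols at $(Q\cup\{0\})+s$ vanish. The remaining polynomial then has $k$ roots, counting $0$, so $W=0$. Hence $\lambda\neq0$. ∎

Let $(Z',W')$ be an independent copy of the process $(Z,W)$. Frame $v$ occupies the times $[vp,(v+1)p)$. We obtain the signal $X$ by encoding $(Z_u,W_u)$ in frame $2u$ and $(Z'_u,W'_u)$ in frame $2u+1$, with fresh randomness in each frame.

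For a set $S$ of residues, let $\bar S$ be the set of integers with those residues. Define
$$t_e=-2per,\qquad t(I)=\{t_e:e\in I\},\qquad V=\bigcup_{u\in U}\{2pu,\ 2pu+\beta,\ 2pu+\beta-p\}.$$
The sets $\bar Q$, $V$ and $t(E)$ are disjoint, $|V|=3|U|$, and $V\cup t(E)\subset(-3p\Delta,4p\Delta)$. With $\Lambda=12p\Delta$, put
$$K(I)=\big(\bar Q\cap(-\Lambda/2,\Lambda/2)\big)\cup V\cup t(I).$$
A *cell* with center $n\Lambda$, $n\in\mathbb Z$, is a set $n\Lambda+K(I)$ with $I$ independent in $M$. None of these sets depends on $q$, $\varepsilon$ or the maps $\varphi_e$. They are thus defined for every matroid.

**Theorem 1.** For every $s\in\mathbb Z$, the signal $X$ has the following properties.

(a) If $e\in\operatorname{cl}(I)$, then $H(X_{t_e+s}\mid X_{K(I)+s})\le2\varepsilon q$.

(b) If a finite set $T$ lies in the union of $\bar Q$ and $N$ cells with distinct centers, then $H(X_{T+s})\ge q(|T|-\varepsilon N)$.

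(c) Any $k$ symbols in one row of a frame determine that row.

(d) Sets of times at pairwise distances at least $5p\Delta$ carry mutually independent signals.

*Proof.* Part (c) is polynomial interpolation. For (d), the symbol $X_t$ depends only on the fresh randomness of its frame and on the $Z_j$ or $Z'_j$ with $0\le j-\lfloor t/2p\rfloor\le2\Delta$. Since $5p\Delta\ge2p(2\Delta+1)$, the sets in (d) depend on disjoint collections of independent variables.

The law of $X$ is invariant under a shift by $p$, so assume $0\le s<p$. Put $\Xi=X_{\bar Q+s}$. By Lemma 4, $\Xi$ is uniform and independent of $(Z,Z')$.

For $u\in U$, two of the three corresponding times in $V+s$ lie in frame $2u$, with residues $s$ and $\beta+s$. The third lies in frame $2u-1$ if $\beta+s<p$, and in frame $2u+1$ otherwise. This alternative is the same for all $u$.

Given $\Xi$, the symbols $X_{V+s}$ are therefore equivalent to $(Z_U,W_U)$ together with one nonzero linear form in each pair $(Z'_u,W'_u)$, where $u$ ranges over $U-1$ or over $U$. By Lemma 3, applied to both copies, these $3|U|$ values and $Z_O$ are jointly uniform.

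The time $t_e+s$ has residue $s$ and lies in the frame that encodes $(Z_{-er},W_{-er})$. Every frame meeting $(V\cup t(E))+s$ lies within $s+(-\Lambda/2,\Lambda/2)$. Lemmas 3 and 4 now give
$$X_{t_e+s}=\lambda\varphi_e(Z_O)+\text{a function of }X_{K(\emptyset)+s},\qquad\lambda\ne0.$$
Thus the entropy in (a) is at most $H(\varphi_e(Z_O)\mid\varphi_I(Z_O))$, which is at most $2\varepsilon q$ by (3).

For independent $I$ we also obtain
$$H(X_{(V\cup t(I))+s}\mid\Xi)=q|V|+H(\varphi_I(Z_O))\ge q(|V|+|I|-\varepsilon).$$
The same holds for every cell, with the same $\Xi$, because $p$ divides $\Lambda$. The parts of distinct cells outside $\bar Q$ are more than $5p\Delta$ apart. Given $\Xi$, they depend on disjoint sets of the $Z_j,Z'_j$, so their conditional entropies add.

Deleting a symbol lowers entropy by at most $q$, so $H(X_{(T\setminus\bar Q)+s}\mid\Xi)\ge q(|T\setminus\bar Q|-\varepsilon N)$. Adding the uniform symbols at $(T\cap\bar Q)+s$ proves (b). ∎

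## IV. One-Sided IFC with Fading Memory

### A. Outer Bounds

The single-user bounds give $\Sigma_q\le q(a+d)$ and $\Sigma(P)\le\frac12(a+d)\log(1+P)$. For one layer, the sum-rate bound of [1, Theorem 2] reads
$$\Sigma_1\le\min\{a+d,\ b+d+\Pr[G_{11}=1,G_{21}=0]\}.\tag{6}$$
It holds with memory, by (2) and the inequality $H(X_{\mathsf A})\le H(X_{\mathsf C})+|\mathsf A\setminus\mathsf C|$. The next theorem gives a necessary condition for reaching the interference-free sum rate.

**Theorem 2.** Fix a pattern, with periodic or jittered fading. Suppose that $\sup_q\Sigma_q/q=a+d$, or that $\limsup_{P\to\infty}\Sigma(P)/(\frac12\log P)=a+d$. Then there is a function $h$ on the finite subsets of $\mathbb Z$, almost entropic on every finite ground set, such that
$$h(S+s)=h(S),\qquad h(\{0\})\le1,\qquad h(A)=|A|,\qquad h(C)=h(B).\tag{7}$$
For periodic fading, $h(S)$ depends only on the image of $S$ in $\mathbb Z_m$.

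*Proof.* Let $\mathcal T\subset\mathbb Z$ be the random set of offsets of the repetitions. It is stationary and independent of the messages, and it contains each integer with probability $1/m$. The first three events in (1) occur exactly on $\mathcal T+A$, $\mathcal T+B$ and $\mathcal T+C$.

Take an erasure code of length $n$. Let $X$ be the codeword of user 1, extended by zero outside the block, and define
$$h_{\rm code}(S)=\frac{m}{nq}\,H(X_{\mathcal T+S}\mid\mathcal T).$$
On a finite ground set, this is a nonnegative combination of finitely many entropy functions, so it is almost entropic. It is shift invariant because $\mathcal T$ is stationary. Subadditivity gives $h_{\rm code}(\{0\})\le1$.

Reveal $\mathcal T$ to both receivers. Along codes of growing length and vanishing error, Fano's inequality and (2) give
$$\frac{R_1+R_2}{q}\le a+d-\frac{|A|-h_{\rm code}(A)}m-\frac{h_{\rm code}(C)-h_{\rm code}(B)}m+o(1).\tag{8}$$
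Choose codes whose normalized sum rates tend to $a+d$, and take a pointwise limit $h$ along a subsequence. Both subtracted terms have nonnegative limits, so both limits are zero. This proves (7).

For the Gaussian channel, replace $X$ by $\lfloor X\rfloor$ and $q$ by $\frac12\log P$, with $P\to\infty$. Each time lies in $\mathcal T$ with probability $1/m$ and in $\mathsf D$ with probability $d$. Lemma 1 and Jensen's inequality then give (8) and $h_{\rm code}(\{0\})\le1+o(1)$, and the argument is unchanged.

For periodic fading, $\mathcal T+m=\mathcal T$, which gives the last assertion. ∎

By subadditivity, (7) implies that $h(S)=|S|$ for every subset $S$ of a translate of $A$.

### B. Optimality of Outer Bounds

Beyond the ergodic very strong regime, we achieve the bounds by shaping the signal of user 1 and treating interference as noise.

**Lemma 5.** Consider periodic or jittered fading. Let $X$ be a random block of $n_0$ symbols of $\mathbb F_2^q$ such that, for every possible realization of the gains on the block,
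$$H(X_{\mathsf A})\ge q|\mathsf A|-\delta qn_0,\qquad H(X_{\mathsf C}\mid X_{\mathsf B})\le\delta qn_0.$$
Then $\Sigma_q\ge q(a+d-2\delta)$, and $\Sigma(P)\ge q(a+d-2\delta)-O(1)$ for $P\ge4^q$, with an absolute constant. For periodic fading, also $\Sigma_1\ge a+d-2\delta$.

*Proof.* Draw the codewords of user 1 from independent copies of $X$, and those of user 2 uniformly. In the Gaussian channel, read the symbols as integers in $[0,2^q)$. Each receiver decodes its own message by thresholding the information density.

Given the gains, that density is a sum of independent block terms with finitely many possible laws. Lemma 1 bounds their means from below. The frequencies of $G_{11}=1$ and $G_{22}=1$ tend to $a$ and $d$. The law of large numbers therefore gives the rates $q(a-\delta)$ and $q(d-\delta)$, less $O(1)$ in the Gaussian case.

Under periodic fading, $q$ consecutive periods of the one-layer channel simulate one period of the $q$-layer channel, whatever the phase. Hence $\Sigma_1\ge\Sigma_q/q$. ∎

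#### 1) Ergodic very strong IFC

If $a\le b$, then $\Sigma_1=a+d$ for every pattern. This is [1, Theorem 6]. Receiver 2 decodes a random codeword of user 1 from its clean observations and cancels it, and only the number of those observations matters.

#### 2) At and above the second threshold

**Theorem 3.** Consider periodic fading, and regard $A,B,C$ as subsets of $\mathbb Z_m$. Let $\Gamma$ be the subgroup $\{s:C+s=C\}$.

1. If $a>b/c$, then $\Sigma_1<a+d$.
2. If $a=b/c$, then $\Sigma_1=a+d$ if and only if each of $A$ and $B$ meets every coset of $\Gamma$ in at most $a|\Gamma|$ points.

*Proof.* Suppose that $\Sigma_1=a+d$, and take $h$ from Theorem 2. The $m$ translates of a set $S\subseteq\mathbb Z_m$ cover each point $|S|$ times. Shearer's inequality [15] gives $m\,h(S)\ge|S|\,h(\mathbb Z_m)$. Since $h(\mathbb Z_m)\ge h(A)=am$, we get $h(S)\ge a|S|$. In particular,
$$acm\le h(C)=h(B)\le bm,$$
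which proves 1.

If $ac=b$, then $h(B)=|B|$ and $h(C)=a|C|$. The function $h(S)-a|S|$ is nonnegative and submodular, so the sets on which it vanishes are closed under intersection. They include all translates of $C$, and hence $\Gamma=\bigcap_{t\in C}(C-t)$. Thus $h$ equals $a|\Gamma|$ on every coset. Since $h$ equals cardinality on subsets of $A$ and of $B$, the stated condition follows.

Conversely, assume the condition. Since $|A|=am$ and $|B|=a|C|$, the set $A$ meets every coset in exactly $a|\Gamma|$ points, and $B$ does so for every coset inside $C$. For large $q$, send independent uniform Reed–Solomon codewords of dimension $a|\Gamma|$ on the cosets. At every phase $s$, $X_{A+s}$ is uniform and $X_{B+s}$ determines $X_{C+s}$. Lemma 5 applies with $n_0=m$ and $\delta=0$. ∎

#### 3) Between the thresholds

**Theorem 4.** Fix rational statistics with $c>b$ and $b<a<b/c$. There is an algorithm that turns any matroid $M$ of positive rank into a pattern with exactly these statistics, for which the following are equivalent.

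(i) $M$ is almost entropic.

(ii) Under periodic fading, $\Sigma_1=a+d$.

(iii) Under jittered fading, $\Sigma_q/q\to a+d$ as $q\to\infty$.

(iv) Under jittered fading, $\Sigma(P)/(\frac12\log P)\to a+d$ as $P\to\infty$.

*Proof.* The pattern consists of finitely many cells, which test the matroid, and a long background, which sets the statistics.

*Frame parameters.* The hypotheses imply $0<c<1$ and $b/c<1$. Choose a rational $\rho$ with $a<\rho<b/c$. For large distinct primes $p_1,p_2$, put $k=\lfloor\rho p_2\rfloor$ and $g=\lfloor cp_1\rfloor$. Define the sets of residues
$$B_0=\{(i,j):1\le i\le g,\ j<k\}\subseteq Q,\qquad D_0=\{(i,j):1\le i\le g,\ j\ge k\}.$$
As the primes grow, the densities of $B_0$, $D_0$ and $Q$ tend to $c\rho$, $c(1-\rho)$ and $\rho$. We can therefore fix the primes and a set $B_1$ with $B_0\subseteq B_1\subseteq Q$ such that
$$\frac{|B_0|}p<b<\frac{|B_1|}p<a<\frac{|Q|}p,\qquad c-b<\frac{|D_0|}p.\tag{9}$$

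*Cells.* List as $(I_j,e_j)$, $1\le j\le\sigma$, all pairs with $I_j$ independent and $e_j\in\operatorname{cl}(I_j)\setminus I_j$. List the bases as $I^1,I^2,\dots$. Put $s_j=2^j\Lambda$ and $o_l=l\,2^{\sigma+1}\Lambda$, and define
$$B^*=\bigcup_j\big(s_j+K(I_j)\big),\qquad D^*=\{s_j+t_{e_j}:1\le j\le\sigma\},$$
$$\Omega_0=K(\emptyset)\cup\bigcup_{i\ne j}\big(s_i-s_j+K(I_i)\big),\qquad A^*=\bigcup_l\big(o_l+(\Omega_0\cup t(I^l))\big).$$
The differences $2^i-2^j$, $i\ne j$, are distinct, nonzero, and less than $2^\sigma$ in absolute value. Hence each of $A^*$ and $B^*$ is a union of cells with distinct centers.

Receiver 2 tests all the dependencies at once, so each test has the cells of the other tests as side information. The set $\Omega_0$ collects this side information. Receiver 1 tests that it reveals nothing about any basis.

*Background.* Choose $\ell\ge\Lambda$ larger than all $s_j$ and $o_l$, with $A^*\cup B^*\cup D^*\subseteq[0,\ell)$. Index the pattern by $[-\ell,m-\ell)$, where $m\ge4\ell$, and put
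$$\mathcal I=[0,m-3\ell),\qquad\mathcal I^-=[p,m-3\ell-p),\qquad\mathcal I^+=[-\ell,m-2\ell).$$
Choose $A$, $B$ and $C\supseteq B$ with
$$\begin{aligned}
A^*\cup(\bar B_1\cap\mathcal I^+)&\subseteq A\subseteq A^*\cup(\bar Q\cap\mathcal I^+),\\
B^*\cup(\bar B_0\cap\mathcal I)&\subseteq B\subseteq B^*\cup(\bar B_1\cap\mathcal I),\\
D^*&\subseteq C\setminus B\subseteq D^*\cup(\bar D_0\cap\mathcal I^-).
\end{aligned}\tag{10}$$
The right-hand sets in the last two lines are disjoint. Indeed, $B^*$ and $\bar B_1$ use only columns below $k$, so they avoid $\bar D_0$. The points of $D^*$ have residue $0\notin Q$, and they avoid $B^*$ because $e_j\notin I_j$.

The starred sets do not depend on $m$. By (9), if $m$ is a large multiple of the denominators of $a,b,c,d$, we can arrange $|A|=am$, $|B|=bm$ and $|C|=cm$. Let $D$ consist of $C\setminus B$ and any $(d-c+b)m$ indices outside $C$. This is possible because (1) implies $0\le d-c+b\le1-c$.

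The pattern has the required statistics, and its last $\ell$ indices avoid $A\cup C$. Every choice above can be made by a terminating search.

*Each of (ii)–(iv) implies (i).* Take $h$ from Theorem 2 and put
$$\Omega=\Omega_0\cup\bigcup_j\big((\bar B_1\cap\mathcal I)-s_j\big),\qquad f(S)=h(\Omega\cup t(S))-h(\Omega),\quad S\subseteq E.$$
The set $\Omega$ is disjoint from $t(E)$. The function $f$ is a contraction, so it is almost entropic.

Each difference $o_l-s_j$ is a multiple of $p$ with absolute value less than $\ell$. Hence (10) gives
$$o_l+(\Omega\cup t(I^l))\subseteq A.$$
Every independent set $I$ lies in a basis, so $f(I)=|I|$.

By (10), we also have $B-s_j\subseteq\Omega\cup t(I_j)$ and $t_{e_j}\in C-s_j$. Submodularity, monotonicity and (7) give
$$0\le f(I_j\cup\{e_j\})-f(I_j)\le h(C-s_j)-h(B-s_j)=0.$$
For any $S\subseteq E$, take a maximal independent subset $I\subseteq S$. Every pair $(I,e)$ with $e\in S\setminus I$ is on our list, so $f(S)=f(I)=|I|=\operatorname{rk}(S)$. Thus $M$ is almost entropic.

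*(i) implies (ii)–(iv).* Fix $0<\varepsilon<1$, and for large $q$ take the signal of Section III. There are at most $m$ cells in $A^*$. Theorem 1(b) gives, for all $s$,
$$H(X_{A+s})\ge q|A|-\varepsilon qm.$$

If $t\in\bar D_0\cap\mathcal I^-$, then the frame containing $t+s$ has $k$ times from $(\bar B_0\cap\mathcal I)+s$ in the same row. By Theorem 1(c), $X_{B+s}$ determines $X_{t+s}$. Each point of $D^*$ has conditional entropy at most $2\varepsilon q$, by Theorem 1(a). Therefore
$$H(X_{C+s}\mid X_{B+s})\le2\varepsilon qm.$$

Use the block $X_{[0,n_0)}$ with $n_0\ge2m/\varepsilon$. Under either fading process, at most $n_0/(m-1)+2\le3n_0/m$ repetitions meet the block. Their copies of $A$ are at least $\ell$ apart, so they carry independent signals by Theorem 1(d). After deleting the times outside the block, we obtain
$$H(X_{\mathsf A})\ge q|\mathsf A|-3\varepsilon qn_0.$$
At most two copies of $C$ are cut by the ends of the block, so
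$$H(X_{\mathsf C}\mid X_{\mathsf B})\le6\varepsilon qn_0+2mq\le7\varepsilon qn_0.$$
Apply Lemma 5 with $\delta=7\varepsilon$, taking $q=\lfloor\frac12\log P\rfloor$ in the Gaussian case. This works for every $\varepsilon$ and all large $q$, which proves (ii)–(iv). ∎

**Corollary 1.** Fix rational statistics with $c>b$. Whether a given pattern with these statistics has $\Sigma_1=a+d$ under periodic fading is undecidable if and only if $b<a<b/c$. In that range, each of the following is also undecidable:

- whether the outer bound (6) is tight under periodic fading;
- whether the limit in Theorem 4(iii) holds under jittered fading;
- whether the Gaussian channel has $a+d$ sum degrees of freedom under jittered fading.

*Proof.* Outside the range, [1, Theorem 6] and Theorem 3 decide the question. Inside it, combine Theorem 4 with Yashfe's theorem. For the outer bound, note that $\Sigma_1=a+d$ exactly when (6) is tight and its right side equals $a+d$. The latter can be checked by counting. ∎

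We close the section with three examples.

**Example 1 (Second threshold).** Let $m=4$, $A=\{0,1\}$, $C=\{0,2\}$ and $D=\{2,3\}$. Then $a=c=d=1/2$ and $b=1/4$. Blocks of the form $(x,y,x,y)$ give $\Sigma_1=1$, by Theorem 3. With independent memoryless links and the same statistics, the sum capacity is $3/4$ [3, Proposition 1].

**Example 2 (Undecidable statistics).** Let $G_{21}$ and $G_{22}$ be independent fair bits at each instant, and let $a=2/5$. With independent memoryless links the sum capacity is again $3/4$. Since $1/4<2/5<1/2$, no algorithm decides which periodic patterns with these statistics have sum capacity $9/10$.

**Example 3 (Linear codes fall short).** Apply Theorem 4 to the non-Fano matroid. It is representable over $\mathbb F_3$, so it is almost entropic and (ii)–(iv) hold. Its rank function violates a linear inequality that holds for the dimension functions of all subspace arrangements over $\mathbb F_2$ [16, Sec. 6].

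Suppose that user 1 encodes by an $\mathbb F_2$-linear map of its message bits. Then $h_{\rm code}$ lies in the closed convex cone generated by these dimension functions, and so do its limits and contractions. If such codes approached normalized sum rate $a+d$, the proofs of Theorems 2 and 4 would place the non-Fano rank function in that cone.

Hence there is $\eta>0$ such that binary linear codes achieve sum rate at most $q(a+d-\eta)$, for every $q$ and either fading process. They are strictly suboptimal for one layer with periodic fading, and for all large $q$ with jittered fading.

## V. Concluding Remarks

For one layer and periodic fading, we have determined all rational statistics at which achievability of the interference-free sum rate is decidable. When $0<b<c<1$, the ergodic very strong condition $a\le b$ of [1] is followed immediately by an interval of undecidability. On the same interval, the degrees-of-freedom question is undecidable for a single-antenna Gaussian channel with finite-state Markov fading.

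Three questions remain open. Our results concern exact equality with the outer bound, and they do not exclude approximating the sum capacity to any prescribed accuracy. For aperiodic chains, the undecidability is asymptotic in $q$ or $P$, and we do not know whether it holds for a fixed number of layers. Finally, $G_{21}$ and $G_{22}$ share a phase in our construction, even when they are independent at each instant. We do not know whether undecidability persists when they are independent as processes.
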